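# A scale-free prior for isotonic probability vectors with honest and locally optimal credible intervals

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a binary outcome whose probability is non-decreasing across an arbitrarily large number of ordered categories. We construct a prior for these probabilities that has no hyperparameter to tune, equals the Jeffreys prior when there is one category, and has a posterior that can be computed exactly. At every sample size, in every category and for every true curve, the posterior concentrates at the best rate attainable for that curve in that category, with no logarithmic loss. It also does not concentrate faster than this rate. Consequently, its credible intervals, widened by a factor that does not depend on the sample size or the curve, have guaranteed frequentist coverage over all monotone curves. Their expected length is optimal, up to a constant, at each individual curve. Two converse results complete the picture. Without widening, the equal-tailed intervals of any prior, at any fixed credibility level, have worst-case coverage asymptotically at most one half. Under the isotonic horseshoe prior of Boonstra, Owen and Kang, worst-case coverage tends to zero for every choice of hyperparameter and every fixed widening factor.

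keywords: adaptation; coverage; horseshoe; Jeffreys prior; monotone

## 1 Introduction

A monotone dose-toxicity curve is easier to estimate at some doses than at others. On a plateau, many patients can be pooled and the attainable error is of order $n^{-1/2}$. Where the curve rises steadily it is of order $n^{-1/3}$, and next to a jump it does not decrease with $n$. The analyst does not know which situation applies at a given dose. A satisfactory Bayesian analysis should find the right scale by itself and report it through the width of the posterior.

Boonstra et al. (2020) study this problem by dividing the predictor into many categories and placing a shrinkage prior on the increments of the outcome probability. They compare the Dirichlet prior of Ramsey (1972) with a normalized horseshoe prior. In their simulations the horseshoe usually has the smaller Kullback-Leibler (KL) loss, and classical isotonic regression can have infinite loss. Their theorems concern the numerical size of the latent increments. They leave open whether either prior, or any other, is statistically efficient in the local sense just described.

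The frequentist benchmark is well understood. Isotonic least squares adapts locally to the true curve (Zhang, 2002; Cator, 2011). For Gaussian data, Cai et al. (2013) construct confidence intervals that are *honest*, meaning valid for every monotone curve, and whose expected length at each curve is within a constant of the shortest possible. See also Dümbgen (2003).

Much less is known about posteriors from priors on monotone functions. Global contraction rates are available with additional logarithmic factors (Ghosal et al., 2000; Salomond, 2014; Han, 2021; Kim & Mak, 2026). For monotone densities, Salomond (2014) and Jongbloed et al. (2021) obtain the pointwise rate $n^{-2/9}$ up to logarithms, and the latter explain why their testing argument does not reach $n^{-1/3}$. Okano et al. (2024) establish robustness and super-efficiency properties of half-horseshoe increments.

Coverage has been obtained by forming an unconstrained posterior and mapping its draws to monotone functions (Chakraborty & Ghosal, 2021; Wang & Ghosal, 2023). These are the closest Bayesian results to ours. They are limit theorems at a fixed interior point of a fixed curve with a local power expansion, and the distribution they study is a transformed posterior. In smoothing problems, widened credible sets are honest and adaptive only after some true functions are excluded (Szabó et al., 2015).

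This paper has three objectives:

(i) to give a prior whose posterior attains the local optimal rate at every curve and in every category, in finite samples;

(ii) to show that its widened credible intervals meet the benchmark of Cai et al. (2013), with no curve excluded;

(iii) to show that no prior can dispense with the widening, and that no fixed widening repairs the horseshoe.

We know of no earlier prior on monotone functions for which (i) or (ii) has been proved. The proofs do not use global prior mass or entropy bounds. They compare the posterior weight of a curve with the weights of local modifications of that curve.

Section 2 defines the prior and states the main results. Section 3 derives rates for particular curves and bounds on the KL risk. Section 4 is a discussion, and the proofs are in the Appendix.

## 2 Methods

We first fix notation. The symbols $C$ and $\kappa$ denote positive absolute constants whose values may change from line to line. We write $|I|$ for the length of an interval $I$, and $I^L$ for the set of points within distance $L|I|$ of $I$. For integers $a<b$, the set $\{a+1,\ldots,b\}$ is written $(a,b]$. Total variation distance is written TV.

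There are $K\ge1$ categories with $m\ge1$ observations in each, so that $n=mK$. The numbers of events are independent, with

$$Y_j\sim \text{Binomial}(m,\xi_j),\qquad 0\le \xi_1\le\cdots\le\xi_K\le1 .$$

Following Boonstra et al. (2020), we call $\boldsymbol\xi$ an isotonic probability vector (IPV). The case $m=1$ covers an arbitrary design, fixed or random: condition on the predictors, sort them, and break ties without reference to the outcomes.

We use the variance-stabilizing scale. Put

$$R=\pi\sqrt{m/2},\qquad p(x)=\sin^2\!\big(x/\sqrt{2m}\big),\quad 0\le x\le R,$$

and define $\theta_j\in[0,R]$ by $\xi_j=p(\theta_j)$. Every vector is extended by $\theta_j=0$ for $j\le0$ and $\theta_j=R$ for $j>K$. The log-likelihood is

$$f(\boldsymbol\theta)=\sum_{j=1}^K f_j(\theta_j),\qquad f_j(x)=Y_j\log p(x)+(m-Y_j)\log\{1-p(x)\}.$$

The true vector is $\boldsymbol\xi^0$, or equivalently $\boldsymbol\theta^0$. It is an arbitrary IPV, so ties and probabilities equal to 0 or 1 are allowed. Sampling probabilities and expectations are $P_0$ and $E_0$. We write $\mathbb P$ and $\mathbb E$ when the data are drawn from $P_0$ and $\boldsymbol\theta$ is then drawn from the posterior $\Pi(\cdot\mid Y)$. Thus $\mathbb P(\mathcal A)=E_0\Pi(\mathcal A\mid Y)$.

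### 2.1 Block-Jeffreys isotonic probability vector distribution

A *block* of a non-decreasing vector is a maximal run of equal entries, and its *level* is their common value.

**Definition 1** *Let $\Lambda$ be the measure on non-decreasing vectors in $(0,R)^K$ whose restriction to vectors with block lengths $\ell_1,\ldots,\ell_k$ is*

$$\prod_{t=1}^k \ell_t^{-1/2}\,dx_t,\qquad 0<x_1<\cdots<x_k<R,$$

*where $x_t$ is the level of block $t$. If the law of $\boldsymbol\theta$ is proportional to $\Lambda$, then $\boldsymbol\xi$ has the block-Jeffreys isotonic probability vector (BJIPV) distribution.*

Equivalently, choose block lengths summing to $K$ with probability proportional to $(R^k/k!)\prod_t\ell_t^{-1/2}$. Then assign to the blocks the ordered values of $k$ independent $\text{Beta}(1/2,1/2)$ variables. For $K=1$ this is the Jeffreys prior.

The exponent $1/2$ has a simple explanation. A change of size $x$ sustained over $\ell$ categories can be detected when $\ell x^2$ is large. The measure $\ell^{-1/2}d\ell\,dx$ is invariant under the maps $(\ell,x)\mapsto(\lambda^2\ell,x/\lambda)$, which preserve $\ell x^2$. The prior therefore favors no statistical scale over another. Priors on monotone step functions are themselves familiar (e.g., Holmes & Heard, 2003); the block weight is what matters here.

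The posterior does not require Markov chain Monte Carlo.

**Proposition 1** *Let $A_0\equiv1$ and $B_K\equiv1$, and define*

$$A_j(x)=\sum_{a=0}^{j-1}\int_0^x\frac{A_a(z)\,e^{\sum_{a<l\le j}f_l(z)}}{\sqrt{j-a}}\,dz,\qquad B_j(x)=\sum_{b=j+1}^{K}\int_x^R\frac{B_b(z)\,e^{\sum_{j<l\le b}f_l(z)}}{\sqrt{b-j}}\,dz .$$

*Under the BJIPV prior, $\Pi(\theta_i\le x\mid Y)=\sum_{j=i}^KA_j(x)B_j(x)/A_K(R)$. These functions can be obtained in closed form with a number of arithmetic operations polynomial in $n$.*

### 2.2 The local rate

**Definition 2** *The local rate of $\boldsymbol\xi^0$ in category $i$ is*

$$r_i=\min_{h=0,1,2,\ldots}\ \max\Big\{\theta^0_{i+h}-\theta^0_{i-h},\ (h+1)^{-1/2}\Big\}\in(0,1].$$

This is the best balance between the bias and the standard error of an average over neighboring categories. It plays the role of the local modulus of Cai et al. (2013). The following binary-data analog of their lower bound shows that it cannot be improved.

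**Proposition 2** *Fix $\boldsymbol\xi^0$ and $i$.*

a. *For each $\epsilon\in(0,1/2]$ there is an IPV $\boldsymbol\xi^1$ with $|\theta^1_i-\theta^0_i|=\epsilon r_i$ whose sampling distribution is within TV distance $\epsilon$ of $P_0$.*

b. *If a confidence interval $I$ for $\theta_i$ has coverage at least $1-\eta>1/2$ at every IPV, then $E_0|I|\ge(1/2-\eta)^2r_i$.*

### 2.3 Posterior concentration and credible intervals

Theorems 1 and 2 concern the BJIPV prior. They hold for all $m$, all $K$, all $\boldsymbol\xi^0$ and all $i\in\{1,\ldots,K\}$, with the same constants.

**Theorem 1** *For every $t>0$, the following hold.*

a. *For every integer $h\ge0$,*

$$\mathbb P\Big(\theta_i>\theta^0_{i+h}+\frac{t}{\sqrt{h+1}}\Big)+\mathbb P\Big(\theta_i<\theta^0_{i-h}-\frac{t}{\sqrt{h+1}}\Big)\le Ce^{-\kappa t^2}.$$

b. $\ \mathbb P(|\theta_i-\theta_i^0|>t\,r_i)\le Ce^{-\kappa t^2}$.

The posterior error is thus at most of order $r_i$. The next theorem shows that the posterior spread is at least of this order, and this yields coverage. For $0<\beta<1/2$, the equal-tailed interval of credibility $1-2\beta$ is

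$$I_{i,\beta}=\{x:\ \Pi(\theta_i\le x\mid Y)\ge\beta,\ \ \Pi(\theta_i\ge x\mid Y)\ge\beta\}.$$

**Theorem 2**

a. *For $0<\delta\le1$, with the supremum taken over intervals,*

$$E_0\sup_{|I|\le\delta r_i}\Pi(\theta_i\in I\mid Y)\le C\delta^{\kappa}.$$

b. *Let $I=I(Y)\subset[0,R]$ be any closed interval with $\Pi(\theta_i\in I\mid Y)\ge\gamma>0$. For every $L\ge1$,*

$$P_0(\theta^0_i\notin I^L)\le C\gamma^{-1}L^{-\kappa}.$$

*A bound of the same form holds if the interval is widened on the probability scale.*

c. $\ E_0|I_{i,\beta}|\le C\sqrt{\log(1/\beta)}\;r_i$.

Given a credibility level and a target coverage $1-\eta>1/2$, part b supplies one factor $L$ that works for every sample size, category and true curve. By part c and Proposition 2, the expected length of $I_{i,\beta}^L$ is within a factor, depending only on $\beta$ and $\eta$, of that of any honest interval. This comparison holds at each curve separately, even against an honest interval designed to be short at that particular curve.

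### 2.4 BJIPV versus other priors

One may ask whether the widening is needed, and whether the conclusion of Theorem 2 is shared by the horseshoe. The prior $\text{HSIPV}(c)$ of Boonstra et al. (2020), with $c>0$, sets $\xi_j=\sum_{l\le j}\alpha_l\big/\sum_{l\le K+1}\alpha_l$. The $\alpha_l$ are conditionally independent half-normal variables,

$$[\alpha_l\mid\tau,\lambda_l]\sim \mathrm N^+\Big(0,\frac{c^2\tau^2\lambda_l^2}{1+c^2\tau^2\lambda_l^2}\Big),$$

and $\tau,\lambda_1,\ldots,\lambda_{K+1}$ are independent standard half-Cauchy variables.

**Theorem 3** *Let $m=1$ and fix $\beta\in(0,1/2)$.*

a. *For each $K$, take any prior on IPVs under which every data set has positive marginal probability. Then*

$$\limsup_{K\to\infty}\ \min_i\ \inf_{\boldsymbol\xi^0}\ P_0(\theta_i^0\in I_{i,\beta})\le\tfrac12 .$$

b. *Take the prior $\text{HSIPV}(c_K)$, for any sequence $c_K>0$, and let $i=\lfloor (K+1)/2\rfloor$. For every fixed $L$,*

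$$\lim_{K\to\infty}\ \inf_{\boldsymbol\xi^0}\ P_0(\theta_i^0\in I_{i,\beta}^L)=0 .$$

Part a says that raising the credibility level cannot replace widening. For example, no prior makes its 99.9% equal-tailed intervals into honest 60% confidence intervals for all large $K$.

Part b has a different cause. Sums of many half-horseshoe variables obey a weak law of large numbers despite their heavy tails. A typical draw from the HSIPV prior is therefore almost linear across the $K^{2/3}$ categories nearest to $i$. The posterior exploits this linearity and reports more precision than monotonicity can justify.

## 3 Rates for dose-response curves and Kullback-Leibler risk

Let $m=1$ and $\xi^0_j=F(j/n)$. Suppose that $x_0=i/n$ and $F(x_0)$ stay away from 0 and 1. If $|F(x)-F(x_0)|\le A|x-x_0|^\nu$ for some $\nu>0$, then taking $h\asymp n^{2\nu/(2\nu+1)}$ in Definition 2 gives $r_i=O(n^{-\nu/(2\nu+1)})$. If $F$ is constant in a fixed neighborhood of $x_0$, then $r_i=O(n^{-1/2})$. The same prior attains all of these rates, both for the posterior error and for the length of the honest intervals.

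Theorem 2a also keeps the posterior from approaching 0 or 1 too closely. This controls the loss used by Boonstra et al. (2020),

$$\mathrm{KL}(a,b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}.$$

**Corollary 1** *Under the BJIPV prior, $\mathbb E\,\mathrm{KL}(\xi_i^0,\xi_i)\le Cr_i^2/m$ for every $i$. If $\boldsymbol\xi^0$ takes $k$ distinct values, then*

$$\mathbb E\Big\{\frac1K\sum_{i=1}^K\mathrm{KL}(\xi_i^0,\xi_i)\Big\}\le C\min\Big\{n^{-2/3},\ \frac kn\log\frac{eK}{k}\Big\}.$$

*The same bounds hold for the posterior mean of $\boldsymbol\xi$.*

These are the rates that isotonic least squares attains in squared error (Zhang, 2002; Chatterjee et al., 2015). Here they hold in the stronger KL loss, for which the risk of isotonic least squares can be infinite. The true probabilities need not be bounded away from 0 and 1.

## 4 Discussion

An ordinary posterior distribution can adapt fully to the local behavior of a monotone curve and also measure its own error correctly, up to a constant factor. The prior that achieves this needs no anticipated number of jumps, and the predictor need not be grouped. Theorem 3 shows that a widening factor cannot be avoided, and that heavy-tailed shrinkage of the increments does not by itself give honesty.

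The constants in our proofs are far too large to serve as a practical choice of $L$. Finding the smallest valid factor remains open. Theorem 3b is a worst-case asymptotic statement about intervals, so it does not contradict the good performance of horseshoe point estimates observed with ten categories by Boonstra et al. (2020).

## Appendix

Put $\sigma(x)=\sqrt{p(x)\{1-p(x)\}}=\frac12\sin(\pi x/R)$. Differentiation gives, on $(0,R)$,

$$p'=\sqrt{2/m}\,\sigma,\qquad f_j'=\sqrt{2/m}\;\frac{Y_j-mp}{\sigma},\qquad f_j''=-\frac1m\Big(\frac{Y_j}{p}+\frac{m-Y_j}{1-p}\Big)\le-1. \tag{1}$$

Let $\mu(d\boldsymbol\theta)=e^{f(\boldsymbol\theta)}\Lambda(d\boldsymbol\theta)$ be the unnormalized BJIPV posterior. The model, the prior and the local rates are preserved by the reflection $j\mapsto K+1-j$, $x\mapsto R-x$, $Y\mapsto m-Y$.

### A.1 Proof of Proposition 1

Conditioning on the last block shows that $A_j(x)$ is the total weight, prior times likelihood, of vectors on $(0,j]$ with all levels at most $x$. Similarly, $B_j(x)$ is the total weight of vectors on $(j,K]$ with all levels above $x$. Hence $\mu(\theta_j\le x<\theta_{j+1})=A_j(x)B_j(x)$ for $0<x<R$, and summing over $j\ge i$ gives the formula.

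Each $e^{f_j}$ is a trigonometric polynomial of degree $m$ in $\pi x/R$. By induction and integration by parts, $A_j$ and $B_j$ are linear combinations of $x^d\cos(l\pi x/R)$ and $x^d\sin(l\pi x/R)$ with $d\le K$ and $l\le n$. Each multiplication and integration takes polynomially many operations on the coefficients. ∎

### A.2 Proof of Proposition 2

The Hellinger affinity between the sampling distributions at $\boldsymbol\theta$ and $\boldsymbol\theta'$ is

$$\prod_j\cos^m\{(\theta_j-\theta_j')/\sqrt{2m}\}\ge1-\|\boldsymbol\theta-\boldsymbol\theta'\|_2^2/4 .$$

Since $\mathrm{TV}^2\le2(1-\text{affinity})$,

$$\mathrm{TV}\le\|\boldsymbol\theta-\boldsymbol\theta'\|_2. \tag{2}$$

Write $r=r_i$ and $h=\lfloor r^{-2}\rfloor$. Because $(h+1)^{-1/2}<r$, Definition 2 forces

$$\theta^0_{i+h}-\theta^0_{i-h}\ge r. \tag{3}$$

By reflection, assume $\theta^0_{i+h}\ge\theta^0_i+r/2$. Set $\theta^1_j=\max(\theta^0_j,\theta^0_i+\epsilon r)$ for $j\ge i$, and $\theta^1_j=\theta^0_j$ otherwise. At most $h$ entries change, each by at most $\epsilon r$, so (2) gives part a.

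For part b take $\epsilon=1/2-\eta$. Under $P_0$ the interval contains both $\theta^0_i$ and $\theta^1_i$ with probability at least $1-2\eta-\epsilon=\epsilon$. Thus $E_0|I|\ge\epsilon^2r$. ∎

### A.3 Lemmas for Theorem 1

For $1\le b\le K$ and $0<s<\theta_b$, let $\boldsymbol\theta'=T_{b,s}\boldsymbol\theta$ be given by

$$\theta_j'=\min(\theta_j,s)\quad(j\le b),\qquad \theta_j'=\theta_j\quad(j>b).$$

We ignore the null set on which $s$ is a level of $\boldsymbol\theta$. Then $\boldsymbol\theta'$ has a block $(a,b]$ at level $s$, and the two vectors differ exactly on this block.

Given $\boldsymbol\theta'$ and $b$, a preimage $\boldsymbol\theta$ is specified by a *filling* of $(a,b]$. A filling consists of $k\ge0$ complete blocks, with lengths $\ell_1,\ldots,\ell_k$ and levels $s<x_1<\cdots<x_k<\theta'_{b+1}$, followed by $\ell_0\ge0$ entries that join the block beginning at $b+1$. The lengths satisfy $\ell_0+\cdots+\ell_k=b-a$, and $\ell_0=0$ if $b=K$. Let $\Phi_{\boldsymbol\theta',b}$ be the measure on preimages that sums over $k$ and the lengths and integrates against $\prod_{t=1}^k\ell_t^{-1/2}dx_t$.

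**Lemma 1** *For fixed $b$ and any measurable $G\ge0$,*

$$\int\!\!\int_0^{\theta_b}G(\boldsymbol\theta,s)\,ds\,\Lambda(d\boldsymbol\theta)\le\int_{\{\theta_b'<\theta'_{b+1}\}}\sqrt{b-a}\int G(\boldsymbol\theta,\theta'_b)\,\Phi_{\boldsymbol\theta',b}(d\boldsymbol\theta)\,\Lambda(d\boldsymbol\theta'). \tag{4}$$

*Moreover, if $\boldsymbol\theta'=T_{b,s}\boldsymbol\theta$ and $0<w\le s$, then*

$$f(\boldsymbol\theta)-f(\boldsymbol\theta')\le(\theta_b-s)\max_{a\le a'<b}\sum_{a'<j\le b}f_j'(w)-(s-w)\sum_{a<j\le b}(\theta_j-s). \tag{5}$$

**Proof** Fix $a$ and the block lengths of $\boldsymbol\theta$. Both sides of (4) then integrate the same variables, namely $s$ and the levels of $\boldsymbol\theta$, over the same region. On the right, $\sqrt{b-a}$ cancels the weight of the new block. All remaining weights agree, except when $\ell_0>0$. In that case the left side has a factor $(\ell_0+d)^{-1/2}$ where the right side has the larger factor $d^{-1/2}$, with $d$ the length of the block of $\boldsymbol\theta'$ beginning at $b+1$. This proves (4).

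For (5), write

$$f(\boldsymbol\theta)-f(\boldsymbol\theta')=\int_s^{\theta_b}\sum_{j\le b:\ \theta_j>x}f_j'(x)\,dx .$$

The inner sum runs over a set $(a',b]$ with $a\le a'<b$. By (1), $f_j'(x)\le f_j'(w)-(s-w)$ for $x\ge s$. ∎

**Lemma 2** *Let $1\le i\le i'\le K$, $g=i'-i+1$, $v\ge\theta^0_{i'}$ and $u>0$. The event*

$$\mathcal E=\{v+4u<\theta_i,\ \ \theta_{i'}\le v+8u\}$$

*satisfies $\mathbb P(\mathcal E)\le Ce^{-gu^2/48}$.*

**Proof** We may assume $gu^2\ge1$ and $v+4u<R$. Put $w=v+u$.

*Step 1: the data.* For $j\le i'$ we have $E_0e^{f_j(w)-f_j(v)}\le1$. Indeed, if $v>0$, this expectation increases with $\theta^0_j$ and equals 1 at $\theta_j^0=v$. If $v=0$, then $Y_j=0$ and the bound is immediate. Concavity gives $uf_j'(w)\le f_j(w)-f_j(v)$, so $E_0e^{uf_j'(w)}\le1$.

For $b\le i'$, let $D_b=\max_{0\le a<b}\sum_{a<j\le b}f_j'(w)$. The maximal inequality for non-negative supermartingales gives

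$$P_0(D_b>gu/48)\le e^{-gu^2/48}.$$

There are at least $g/2$ indices $b\le i'$ with $b-i+1\ge g/2$. Call such an index *good* if $D_b\le gu/48$. By Markov's inequality, at least $g/4$ indices are good except on an event of probability at most $2e^{-gu^2/48}$. Fix data outside this event.

*Step 2: the likelihood.* Take $\boldsymbol\theta\in\mathcal E$, a good $b$, and $s\in(v+2u,v+3u)$. Let $\boldsymbol\theta'=T_{b,s}\boldsymbol\theta$. We have $s-w\ge u$ and $\theta_b-s\le6u$. Also $\theta_j-s\ge u$ for $i\le j\le b$, so $\sum_{a<j\le b}(\theta_j-s)\ge gu/2$. By (5),

$$f(\boldsymbol\theta)-f(\boldsymbol\theta')\le\frac{gu^2}{8}-u\sum_{a<j\le b}(\theta_j-s)\le-\frac{gu^2}{8}-\frac u2\sum_{a<j\le b}(\theta_j-s). \tag{6}$$

*Step 3: the preimages.* Weight each filling that arises in Step 2 by the exponential of the last term in (6). After its level is integrated out, a complete block of length $\ell$ contributes at most

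$$q(\ell)=\ell^{-1/2}\int_0^{6u}e^{-u\ell z/2}\,dz .$$

The final $\ell_0$ entries, if there are any, have level $\theta_b\ge s+u$. They contribute at most $q_0(\ell_0)=e^{-u^2\ell_0/2}$. These functions satisfy

$$\sqrt\ell\,q(\ell)\le6u,\qquad\sqrt\ell\,q_0(\ell)\le\frac1u,\qquad\sum_{\ell\ge0}q_0(\ell)\le1+\frac2{u^2}.$$

Comparing the sum over $\ell$ with an integral also gives

$$\sum_{\ell\ge1}q(\ell)\le\int_0^{6u}\sqrt{\frac{2\pi}{uz}}\,dz=2\sqrt{12\pi}<13 .$$

This last bound does not depend on $u$, which is where scale invariance enters. Since the lengths are summed symmetrically, the ordering of the levels contributes a factor $1/k!$. Using $\sqrt{b-a}\le\sum_{t=0}^k\sqrt{\ell_t}$, the total weight of the fillings, multiplied by $\sqrt{b-a}$, is at most

$$\sum_{k\ge0}\frac1{k!}\sum_{\ell_0\ge0}\ \sum_{\ell_1,\ldots,\ell_k\ge1}\Big(\sum_{t=0}^k\sqrt{\ell_t}\Big)q_0(\ell_0)\prod_{t=1}^kq(\ell_t)\le e^{13}\Big(6u+\frac{13}u\Big). \tag{7}$$

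*Step 4: summation.* Apply (4) with $G=e^{f(\boldsymbol\theta)}$ on $\mathcal E\times(v+2u,v+3u)$ and $G=0$ elsewhere, and sum over good $b$. Each image satisfies $\theta'_b<v+4u<\theta'_{b+1}$, so the sets of images for different $b$ are disjoint. By (6) and (7),

$$\frac{gu}4\,\mu(\mathcal E)\le e^{13}\Big(6u+\frac{13}u\Big)e^{-gu^2/8}\int d\mu .$$

Since $g\ge1$ and $gu^2\ge1$, we obtain $\Pi(\mathcal E\mid Y)\le76e^{13}e^{-gu^2/8}$. Adding the exceptional probability from Step 1 completes the proof. ∎

### A.4 Proof of Theorem 1

By reflection it suffices to bound the first probability in part a. We may assume $t\ge1$. We may also assume $i+h\le K$, since otherwise the event is empty. Put $v=\theta^0_{i+h}$ and, for $k\ge0$,

$$i_k=i+h+1-\lceil(h+1)2^{-k}\rceil,\qquad x_k=2^kt/\sqrt{h+1}.$$

Then $i=i_0\le i_1\le\cdots\le i+h$, and $i_{k+1}-i_k+1\ge(h+1)2^{-k-1}$.

Suppose that $\theta_{i}>v+x_0$. Because $x_k\to\infty$, there is a $k\ge0$ for which

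$$\theta_{i_k}>v+x_k\qquad\text{and}\qquad\theta_{i_{k+1}}\le v+2x_k .$$

This is the event of Lemma 2 for the indices $i_k\le i_{k+1}$, with $u=x_k/4$ and $gu^2\ge2^kt^2/32$. Summing the resulting bounds over $k$ proves part a.

Choosing $h$ to attain the minimum in Definition 2 gives $\mathbb P\{|\theta_i-\theta_i^0|>(1+t)r_i\}\le Ce^{-\kappa t^2}$. Part b follows after changing the constants. ∎

### A.5 Lemmas for Theorem 2

Let $\ell(i)$ be the length of the block containing $i$. Deng et al. (2021) use the corresponding block length of an isotonic point estimator to standardize its error. Here we show that a short block cannot have a sharply determined level, and that the block is unlikely to be long.

**Lemma 3** *For every data set, every interval $I$ and every $H\ge1$,*

$$\Pi\{\theta_i\in I,\ \ell(i)\le H\mid Y\}\le C|I|\sqrt H .$$

**Proof** Put $\rho=1/(2\sqrt H)$, so that $\rho<R/4$. Consider a block $B$ of length $\ell\le H$ and level $x$, and write $f_B=\sum_{j\in B}f_j$. We claim that, for at least one choice of sign,

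$$x\pm\rho\in(0,R)\quad\text{and}\quad f_B(x\pm z)\ge f_B(x)-2\quad\text{for all }0\le z\le\rho. \tag{8}$$

By reflection, assume $x\le R/2$. If $x>\rho$ and $f_B'(x-\rho)\le0$, the minus sign works by concavity. Otherwise $\sum_{j\in B}Y_j\ge m\ell\,p(x_-)$, where $x_-=\max(x-\rho,0)$. For $y\in[x,x+\rho]$ we have $y\le3R/4$, so $\sigma\le\sqrt2\,\sigma(y)$ on $[0,y]$. By (1),

$$f_B'(y)\ge-\frac{2\ell}{\sigma(y)}\int_{x_-}^y\sigma(z)\,dz\ge-6\ell\rho .$$

Since $6\ell\rho^2<2$, the plus sign works. This proves the claim.

By reflection again, it suffices to bound the posterior mass of those vectors in the event of the lemma for which the block containing $i$ satisfies (8) with the plus sign. There are two cases.

First, suppose that the next level, or $R$ if there is none, exceeds $\theta_i+\rho$. Given the block lengths and all other levels, the density of $\theta_i$ is proportional to $e^{f_B}$ between the neighboring levels. By (8), this density is at most $e^2/\rho$ at the points under consideration. This case contributes at most $e^2|I|/\rho$.

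Second, suppose that there is a next block with level at most $\theta_i+\rho$. Raise $B$ to that level, merging the two blocks into one of length $\ell'$. By (8), the log-likelihood decreases by at most 2. Given the merged vector, a preimage is specified by the length $\ell\le\min(H,\ell'-1)$ and the level $x\in I$. Its prior weight relative to the merged vector is

$$\sqrt{\frac{\ell'}{\ell(\ell'-\ell)}}\;dx\le\big\{\ell^{-1/2}+(\ell'-\ell)^{-1/2}\big\}\,dx .$$

Summing over $\ell$ and integrating over $x$ gives at most $4\sqrt H|I|$. This case contributes at most $4e^2|I|\sqrt H$. ∎

**Lemma 4** *For all $M\ge1$, $\ \mathbb P\{\ell(i)>M/r_i^2\}\le CM^{-\kappa}$.*

**Proof** We may assume that $M$ exceeds a large absolute constant. Put

$$r=r_i,\qquad h=\lfloor r^{-2}\rfloor,\qquad N=\lfloor M/(4r^2)\rfloor,\qquad t=M^{1/8},\qquad H=\lceil5t^2/r^2\rceil .$$

If $\ell(i)>M/r^2$, then the block contains $i+2N$ or $i-2N$. By reflection it suffices to bound $\mathbb P(\theta_i=\theta_{i+2N})$ when $i+2N\le K$.

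*Step 1: a decreasing sequence of events.* Let $v=\theta^0_{i+N}$. By (3), $v\ge\theta^0_{i-h}+r\ge r$. Also $H-h\ge4t^2/r^2$. Theorem 1a therefore shows that, outside an event of $\mathbb P$-probability at most $Ce^{-\kappa t^2}$,

$$\theta_{i-H}\le v-r/2\qquad\text{and}\qquad\theta_{i+2N}>v-t/\sqrt N. \tag{9}$$

The first inequality is automatic when $i-H\le0$.

Set $H_k=4^kH$ and $\rho_k=H_k^{-1/2}$, and note that $\rho_0<r/2$. Let $k^*$ be the largest integer with $H_{k^*}\le N/t^2$. Since $N/(t^2H)\ge\sqrt M/48$, we have $k^*\ge\kappa\log M$. For $0\le k\le k^*$ define

$$\mathcal F_k=\{\theta_{i-H}\le v-r/2,\quad\theta_i=\theta_{i+H_k}>v-\rho_k\}.$$

These events decrease with $k$. Moreover, (9) and $\theta_i=\theta_{i+2N}$ together imply $\mathcal F_{k^*}$. It remains to prove that $\mathbb P(\mathcal F_{k^*})\le Ce^{-\kappa k^*}$.

*Step 2: splitting the block at one scale.* For $k<k^*$, put $w_k=v-\rho_k$, so that $w_k>v-r/2\ge v/2$. Define

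$$U_k=\rho_{k+1}\max_J\sum_{j\in J}f_j'(w_k),$$

where $J$ ranges over the integer intervals, including the empty one, contained in $(\max(i-H,0),\,i+H_{k+1}]$. This range contains at most $5H_k$ indices.

Take $\boldsymbol\theta\in\mathcal F_{k+1}$, an integer $b$ with $i+H_k\le b<i+H_{k+1}$, and $s\in(\theta_i-\rho_{k+1},\theta_i)$. Then $s>w_k>v-r/2$, and $\boldsymbol\theta'=T_{b,s}\boldsymbol\theta$ has the following properties.

- It belongs to $\mathcal F_k\setminus\mathcal F_{k+1}$.
- Its new block $(a,b]$ contains $i$, so $\boldsymbol\theta'$ determines $b$.
- We have $a\ge\max(i-H,0)$. Hence $b-a\le5H_k$, and (5) gives $f(\boldsymbol\theta)-f(\boldsymbol\theta')\le U_k$.

The complete blocks in the corresponding filling lie to the left of $i$. They therefore have lengths at most $H$, and their levels lie in $(s,s+\rho_{k+1})$. The $\Phi_{\boldsymbol\theta',b}$-measure of all such fillings is at most

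$$\exp\Big(\rho_{k+1}\sum_{\ell=1}^H\ell^{-1/2}\Big)\le\exp(2\rho_{k+1}\sqrt H)\le e .$$

Applying (4) and summing over the $3H_k$ choices of $b$ gives

$$3H_k\rho_{k+1}\,\mu(\mathcal F_{k+1})\le e\sqrt{5H_k}\;e^{U_k}\,\mu(\mathcal F_k\setminus\mathcal F_{k+1}).$$

Since $H_k\rho_{k+1}=\sqrt{H_k}/2$, the scale cancels, and

$$\Pi(\mathcal F_{k+1}\mid Y)\le\big(1+e^{-U_k}/5\big)^{-1}\,\Pi(\mathcal F_k\mid Y). \tag{10}$$

*Step 3: $U_k$ is bounded at half of the scales.* For $j\le i+N$ we have $\xi_j^0\le p(v)$. We may thus couple the data with independent variables $Y_j^*\sim\text{Binomial}(m,p(v))$ such that $Y_j\le Y_j^*$. Let $Z_j$ be $Y_j^*$ standardized to mean 0 and variance 1, with $Z_j=0$ if $p(v)=1$.

Because $\sigma(x)/x$ decreases and $w_k\ge v/2$, we have $\sigma\le2\sigma(w_k)$ on $[w_k,v]$. By (1),

$$f_j'(w_k)\le\chi_kZ_j+4\rho_k,\qquad\chi_k=\sqrt2\,\sigma(v)/\sigma(w_k)\in[0,3].$$

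Let $J_0=(\max(i-H,0),\,i+H_1]$, and let $J_l=(i+H_l,\,i+H_{l+1}]$ for $1\le l<k^*$. Let $O_l=\rho_l\max_J|\sum_{j\in J}Z_j|$, with the maximum over intervals $J\subset J_l$. The $O_l$ are independent. Since $J_l$ has at most $5H_l$ elements, Kolmogorov's inequality gives $\Pr(O_l>x)\le20/x^2$. Furthermore,

$$U_k\le10+\frac32\sum_{l=0}^k2^{l-k}O_l .$$

Call $k$ *regular* if $O_l\le20\cdot2^{(k-l)/2}$ for all $l\le k$. A regular $k$ has $U_k\le120$. The number of irregular $k<k^*$ is at most $\sum_{l<k^*}G_l$, where

$$G_l=\#\{d=0,1,\ldots:\ O_l>20\cdot2^{d/2}\}.$$

The $G_l$ are independent and satisfy $\Pr(G_l>d)\le2^{-d}/20$. Hence

$$E(3/2)^{G_l}=1+\tfrac12\sum_{d\ge0}(3/2)^d\Pr(G_l>d)\le1.1 .$$

By Markov's inequality, more than half of the scales are irregular with probability at most $(1.1/\sqrt{1.5})^{k^*}\le0.9^{k^*}$. Iterating (10) now yields

$$\mathbb P(\mathcal F_{k^*})\le0.9^{k^*}+\big(1+e^{-120}/5\big)^{-k^*/2}.\qquad∎$$

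### A.6 Proof of Theorem 2

For part a, apply Lemma 3 with $H=1/(\delta r_i^2)$ and Lemma 4 with $M=1/\delta$. The expectation is at most $C\sqrt\delta+C\delta^\kappa$.

For part b, suppose that $\theta_i^0\notin I^L$. Then either $|I|\le L^{-1/2}r_i$, or every point of $I$ is farther than $L^{1/2}r_i$ from $\theta_i^0$. In both cases,

$$\gamma\le\sup_{|I'|\le L^{-1/2}r_i}\Pi(\theta_i\in I'\mid Y)+\Pi\big(|\theta_i-\theta_i^0|>L^{1/2}r_i\mid Y\big).$$

Part a, Theorem 1b and Markov's inequality give the bound.

To pass to the probability scale, suppose that $\theta_i^0\in I^L$, and let $I'$ be the convex hull of $I$ and $\theta_i^0$. Then $I=x_*+\lambda(I'-x_*)$ for some $x_*\in I$ and $\lambda\in[(1+L)^{-1},1]$. Since $p'$ is concave and non-negative, $p'\{x_*+\lambda(x-x_*)\}\ge\lambda p'(x)$. Integration gives $|p(I')|\le(1+L)^2|p(I)|$. Thus $p(I)$, widened by the factor $(1+L)^2$, contains $\xi_i^0$.

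For part c, if $|I_{i,\beta}|>2tr_i$, then one endpoint is farther than $tr_i$ from $\theta_i^0$. This forces $\Pi(|\theta_i-\theta_i^0|>tr_i\mid Y)\ge\beta$. By Theorem 1b, that event has probability at most $\min(1,C\beta^{-1}e^{-\kappa t^2})$. Integrating over $t$ completes the proof. ∎

### A.7 Proof of Theorem 3a

When $m=1$ and the entries in which two IPVs differ lie in $[1/4,3/4]$, (2) implies

$$\mathrm{TV}\le2\|\boldsymbol\xi-\boldsymbol\xi'\|_2. \tag{11}$$

Suppose that, along a subsequence of $K$, all coverage probabilities are at least $1/2+2\eta$ for some $\eta>0$. We show that a certain posterior odds ratio must then stay in a fixed range with probability bounded away from zero. We then show that this is impossible.

*Step 1: what coverage requires.* Let $Q$ be the sampling distribution when every probability is $1/2$. Let $k$ be the largest integer with $16^k\le K$. For $k<l\le2k$, define

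$$\mathcal A=\{\xi_1\ge1/2\},\qquad\mathcal B_l=\{\xi_{4^l}\le1/2-\eta2^{-l}\}.$$

Coverage in category 1 gives $Q\{\Pi(\mathcal A\mid Y)\ge\beta\}\ge1/2+2\eta$. Next consider the IPV equal to $1/2-\eta2^{-l}$ in the first $4^l$ categories and $1/2$ afterwards. By (11), its sampling distribution is within TV distance $2\eta$ of $Q$. Coverage in category $4^l$ therefore gives $Q\{\Pi(\mathcal B_l\mid Y)\ge\beta\}\ge1/2$.

For each $l$, the two posterior inequalities hold together with $Q$-probability at least $2\eta$. Hence, with $Q$-probability at least $\eta$, they hold together for at least $\eta k$ values of $l$. Put $\delta=\beta\eta/4$ and $V=\#\{l:\boldsymbol\xi\in\mathcal B_l\}\le k$. For such data, the posterior mean of $V$ is at least $4\delta k$, so $\Pi(V\ge2\delta k\mid Y)\ge2\delta$.

Let $d=\lfloor\delta k\rfloor$. For $z\in\{k+d,k+2d,\ldots\}$ with $z\le2k$, put

$$\mathcal D_z=\big\{\xi_{4^z}\le1/2,\quad\#\{l\in(k,z]:\boldsymbol\xi\in\mathcal B_l\}\ge d\big\}.$$

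These sets cover $\{V\ge2\delta k\}$. To see this, take the largest $l$ with $\boldsymbol\xi\in\mathcal B_l$, and then the largest grid point $z\le l$. For large $k$ there are at most $2/\delta$ grid points. Hence, for some non-random $z$, the set $\mathcal D=\mathcal D_z$ satisfies

$$Q\big\{\Pi(\mathcal A\mid Y)\ge\beta,\ \ \Pi(\mathcal D\mid Y)\ge\delta^2\big\}\ge\eta\delta/2 .$$

Let $S_{\mathcal A}(y)$ and $S_{\mathcal D}(y)$ be the prior integrals of the likelihood over the two sets. Define

$$\mathcal Y_-=\{y:S_{\mathcal A}>0,\ S_{\mathcal A}\ge\beta S_{\mathcal D}\},\qquad\mathcal Y_+=\{y:S_{\mathcal A}>\delta^{-2}S_{\mathcal D}\}\subset\mathcal Y_- .$$

We have shown that

$$Q(\mathcal Y_-)-Q(\mathcal Y_+)\ge\eta\delta/2. \tag{12}$$

*Step 2: an undetectable perturbation.* Draw $Y\sim Q$. For each $l\in(k,z]$ and $j\in(4^{l-1},4^l]$, change a zero in position $j$ to a one with probability $2^{-l}k^{-2/3}$, independently. Call the result $Y'$. By (11), the law of $Y'$ is within TV distance $2k^{-1/6}$ of $Q$.

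The number of changes in $(4^{l-1},4^l]$ is binomial with mean $\frac38\,2^lk^{-2/3}$. By Chebyshev's inequality and a union bound, with probability tending to one it is at least $\frac14\,2^lk^{-2/3}$ for every $l\in(k,z]$.

For $\boldsymbol\xi\in\mathcal A$, no change decreases the likelihood. For $\boldsymbol\xi\in\mathcal D$, no change increases it. If also $\boldsymbol\xi\in\mathcal B_l$, each change in $(4^{l-1},4^l]$ multiplies it by $\xi_j/(1-\xi_j)\le\exp(-4\eta2^{-l})$. So, with probability tending to one,

$$S_{\mathcal A}(Y')\ge S_{\mathcal A}(Y),\qquad S_{\mathcal D}(Y')\le\exp(-\eta dk^{-2/3})\,S_{\mathcal D}(Y).$$

Since $dk^{-2/3}\to\infty$, for large $k$ these inequalities and $Y\in\mathcal Y_-$ imply $Y'\in\mathcal Y_+$. Therefore $Q(\mathcal Y_-)\le Q(\mathcal Y_+)+o(1)$, which contradicts (12). ∎

### A.8 Proof of Theorem 3b

*Step 1: a uniform law of large numbers.* Condition on $\tau$, and let $\Gamma=\{1+(c_K\tau)^{-2}\}^{1/2}\ge1$. The IPV is unchanged when each $\alpha_j$ is replaced by $W_j=\Gamma\alpha_j$. The $W_j$ are independent copies of $W=|Z|\varphi(\lambda)$, where $Z$ is standard normal, $\lambda$ is an independent half-Cauchy variable, and

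$$\varphi(\lambda)^{-2}=(1-\Gamma^{-2})\lambda^{-2}+\Gamma^{-2}.$$

Thus $\min(\lambda,\Gamma)/\sqrt2\le\varphi(\lambda)\le\min\{\max(\lambda,1),\Gamma\}$. Writing $\psi(x)=E\min(W,x)$, it follows that

$$\Pr(W>x)\le1/x,\qquad EW^2\le2\Gamma,\qquad\psi(x)\asymp1+\log\min(x,\Gamma)\quad(x\ge1), \tag{13}$$

with absolute implied constants.

Fix $t>0$, and let $S$ be a sum of $\lfloor tN\rfloor$ independent copies of $W$. We claim that

$$S/\{N\psi(N)\}\to t\quad\text{in probability as }N\to\infty,\text{ uniformly in }\Gamma. \tag{14}$$

If $\Gamma\le\sqrt N$, then $0\le EW-\psi(N)\le2N^{-1/2}$ and $\mathrm{Var}(S/N)\le2tN^{-1/2}$, so Chebyshev's inequality applies.

If $\Gamma>\sqrt N$, we use the classical truncation argument (Feller, 1971). Truncating the summands at $AN$, for a fixed $A>1$, changes $S$ with probability at most $t/A$. The truncated sum has mean $\lfloor tN\rfloor\psi(AN)$ and variance at most $2tAN^2$. Also $0\le\psi(AN)-\psi(N)\le\log A$, whereas $\psi(N)\ge\kappa\log N$. Letting $N\to\infty$ and then $A\to\infty$ proves (14).

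Now take $N=\lfloor K^{2/3}\rfloor$, and put $\zeta=\psi(N)/\psi(K+1)$, which depends on $\tau$. By (13), $\kappa_0\le\zeta\le1$ for an absolute constant $\kappa_0>0$. By (14), $\xi_i\to1/2$ in prior probability. Also, for each fixed $T\ge1$,

$$\max_{|j|\le TN}\big|K^{1/3}(\xi_{i+j}-\xi_i)-\zeta j/N\big|\to0 \tag{15}$$

in prior probability. Here (14) gives convergence on any finite grid of values of $j/N$, and monotonicity extends it to all $j$.

*Step 2: the credible interval is short.* Draw $\boldsymbol\xi$ from the prior, and then $Y$ given $\boldsymbol\xi$. Let $\bar Y_T$ be the average of $Y_{i+j}$ over $|j|\le TN$. The linear term in (15) averages to zero, and the conditional variance of $K^{1/3}\bar Y_T$ is at most $C/T$. For each $\delta>0$, therefore,

$$\limsup_{K\to\infty}\Pr\big(|\bar Y_T-\xi_i|>\delta K^{-1/3}\big)\le C/(T\delta^2).$$

Under this joint law, the conditional distribution of $\xi_i$ given $Y$ is the posterior. By Markov's inequality, $p(I_{i,\beta})$ lies within $\delta K^{-1/3}$ of $\bar Y_T$, except with probability at most $C/(\beta T\delta^2)+o(1)$. Since $T$ and $\delta$ are arbitrary, both endpoints of $p(I_{i,\beta})$ equal $\xi_i+o_P(K^{-1/3})$. The same is true after widening by a fixed factor, because $p'$ is positive and continuous near $R/2$.

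*Step 3: a short interval cannot be honest.* Fix $\epsilon\in(0,\kappa_0/2)$. By Step 2, (15) and Fubini's theorem, there is a deterministic sequence of IPVs $\boldsymbol\xi^*$ such that, for large $K$,

$$\xi_i^*\in[1/3,2/3],\qquad\xi^*_{i+N}\ge x^*:=\xi_i^*+\epsilon K^{-1/3},$$

and such that $p(I^L_{i,\beta}\cap[0,R])$ contains $x^*$ with probability $o(1)$ under $\boldsymbol\xi^*$.

Define $\xi_j^0=\max(\xi_j^*,x^*)$ for $j\ge i$, and $\xi_j^0=\xi_j^*$ otherwise. Then $\xi^0_i=x^*$. At most $N$ entries have changed, so $\|\boldsymbol\xi^0-\boldsymbol\xi^*\|_2\le\epsilon$. By (11), the coverage at $\boldsymbol\xi^0$ is at most $2\epsilon+o(1)$. Since $\epsilon$ is arbitrary, the result follows. ∎

### A.9 Proof of Corollary 1

For $a\ge0$ and $b>0$,

$$a\log(a/b)-a+b\le C(\sqrt a-\sqrt b)^2\{1+\log^+(a/b)\}. \tag{16}$$

Indeed, the ratio of the two sides is a continuous function of $a/b$ with finite limits at $0$, $1$ and $\infty$. The loss $\mathrm{KL}(a,b)$ is the sum of the left side of (16) at $(a,b)$ and at $(1-a,1-b)$. By reflection it suffices to bound the first of these terms.

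Let $\Delta=|\theta_i-\theta^0_i|/r_i$. The function $\sqrt p$ is concave, vanishes at 0, and has Lipschitz constant $(2m)^{-1/2}$. Hence $(\sqrt{\xi^0_i}-\sqrt{\xi_i})^2\le r_i^2\Delta^2/(2m)$, and

$$\log^+(\xi^0_i/\xi_i)\le2\log^+(\theta_i^0/\theta_i)\le2\log(1+\Delta)+2\log^+(r_i/\theta_i).$$

By Theorem 1b, each moment of $\Delta$ is bounded by a constant. By Theorem 2a with $I=[0,\delta r_i]$, the same is true of $\log^+(r_i/\theta_i)$. The Cauchy-Schwarz inequality gives $\mathbb E\,\mathrm{KL}(\xi_i^0,\xi_i)\le Cr_i^2/m$.

It remains to bound $\sum_ir_i^2$. Let $0<x<1$ and $h=\lfloor x^{-2}\rfloor$. If $r_i>x$, then $\theta^0_{i+h}-\theta^0_{i-h}>x$. Each increment $\theta^0_{j+1}-\theta^0_j$, for $0\le j\le K$, appears in at most $2h$ of these differences. The increments sum to $R$, and at most $k+1$ of them are non-zero. Therefore

$$\sum_{i=1}^Kr_i^2\le\int_0^12x\min\Big\{K,\ \frac{2R}{x^3},\ \frac{2(k+1)}{x^2}\Big\}dx\le C\min\Big\{K^{1/3}R^{2/3},\ k\log\frac{eK}k\Big\}.$$

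Since $KR^2=\pi^2n/2$, division by $mK=n$ gives the stated bound. The claim for the posterior mean follows from the convexity of $\mathrm{KL}(a,\cdot)$. ∎

## References

BOONSTRA, P. S., OWEN, D. R. & KANG, J. (2020). Shrinkage priors for isotonic probability vectors and binary data modeling. Manuscript, University of Michigan.

CAI, T. T., LOW, M. G. & XIA, Y. (2013). Adaptive confidence intervals for regression functions under shape constraints. *Annals of Statistics* **41**, 722–750.

CATOR, E. (2011). Adaptivity and optimality of the monotone least-squares estimator. *Bernoulli* **17**, 714–735.

CHAKRABORTY, M. & GHOSAL, S. (2021). Coverage of credible intervals in nonparametric monotone regression. *Annals of Statistics* **49**, 1011–1028.

CHATTERJEE, S., GUNTUBOYINA, A. & SEN, B. (2015). On risk bounds in isotonic and other shape restricted regression problems. *Annals of Statistics* **43**, 1774–1800.

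DENG, H., HAN, Q. & ZHANG, C.-H. (2021). Confidence intervals for multiple isotonic regression and other monotone models. *Annals of Statistics* **49**, 2021–2052.

DÜMBGEN, L. (2003). Optimal confidence bands for shape-restricted curves. *Bernoulli* **9**, 423–449.

FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications*, vol. II, 2nd ed. New York: Wiley.

GHOSAL, S., GHOSH, J. K. & VAN DER VAART, A. W. (2000). Convergence rates of posterior distributions. *Annals of Statistics* **28**, 500–531.

HAN, Q. (2021). Oracle posterior contraction rates under hierarchical priors. *Electronic Journal of Statistics* **15**. arXiv:1704.07513.

HOLMES, C. C. & HEARD, N. A. (2003). Generalized monotonic regression using random change points. *Statistics in Medicine* **22**, 623–638.

JONGBLOED, G., VAN DER MEULEN, F. & PANG, L. (2021). Bayesian estimation of a decreasing density. *Brazilian Journal of Probability and Statistics* **35**. arXiv:1801.02539.

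KIM, J. & MAK, S. (2026). Isotonic surrogate modeling for computer experiments with many input variables. arXiv:2609.35354.

OKANO, R., HAMURA, Y., IRIE, K. & SUGASAWA, S. (2024). Locally adaptive Bayesian isotonic regression using half shrinkage priors. *Scandinavian Journal of Statistics* **51**. arXiv:2208.05121.

RAMSEY, F. L. (1972). A Bayesian approach to bioassay. *Biometrics* **28**, 841–858.

SALOMOND, J.-B. (2014). Concentration rate and consistency of the posterior distribution for selected priors under monotonicity constraints. *Electronic Journal of Statistics* **8**, 1380–1404.

SZABÓ, B., VAN DER VAART, A. W. & VAN ZANTEN, J. H. (2015). Frequentist coverage of adaptive nonparametric Bayesian credible sets. *Annals of Statistics* **43**, 1391–1428.

WANG, K. & GHOSAL, S. (2023). Coverage of credible intervals in Bayesian multivariate isotonic regression. *Annals of Statistics* **51**. arXiv:2211.12566.

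ZHANG, C.-H. (2002). Risk bounds in isotonic regression. *Annals of Statistics* **30**, 528–555.
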